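\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dec}{\mathrm{decCE}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\KL}{\mathrm{KL}}

\title{Dimension-Free Decision Calibration without Quantal Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

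\begin{document}
\maketitle

\begin{abstract}
Tang, Wu, Wu and Zhang (2025) make any predictor decision calibrated with a dimension-free number of samples, provided that decision makers play quantal responses. For exact best responses they prove that auditing takes $\Omega(\sqrt d)$ samples in dimension $d$, and they read this as a barrier to dimension-free algorithms. We show that much of their positive result extends to exact best responses, and we determine the cost.

Decision calibration involves two losses: one selects the action and the other evaluates it. We ask for error $\epsilon$ on every pair in which the evaluating loss separates any two actions, in root mean square, by at most $\kappa$ times as much as the selecting loss does. Already $\kappa=1$ covers every decision maker who evaluates their own decisions. If the square loss may grow by a small $\gamma>0$, then for any fixed number of actions the sample complexity of post-processing in Hilbert space is
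\[
\tilde\Theta\left(\frac{\kappa^2}{\epsilon^4}+\frac{\kappa^2}{\gamma\,\epsilon^2}\right).
\]
This rate is for randomized predictors. Deterministic predictors cost at most another factor $1/\epsilon$. In contrast, auditing the same property takes $\Omega(d/\epsilon^2)$ samples, even for $\kappa=1$. In infinite dimension it can therefore be enforced, although it cannot be tested.
\end{abstract}

\section{Introduction}

A decision maker who acts on a prediction would like the predicted loss of the chosen action to match its true loss. Decision calibration \citep{zhao} asks for this on average, for every loss $\ell'$ that selects actions and every loss $\ell$ that evaluates them. \citet{tang} extend the notion to nonlinear losses by embedding outcomes in a reproducing kernel Hilbert space (RKHS). Such a space is usually infinite-dimensional, so sample bounds must not depend on the dimension.

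Their results divide according to the response rule. Under quantal responses with a fixed inverse temperature, $\tilde O(1/\epsilon^4)$ samples suffice to calibrate any predictor without raising its square loss. Under exact best responses, auditing takes $\Omega(\sqrt d)$ samples. Since the usual algorithms alternate between auditing and patching, they take this as evidence against dimension-free post-processing.

Must the decision maker change behavior for a dimension-free guarantee to hold? The hard instance of \citet{tang} suggests otherwise. Its selecting loss gives the two actions values that differ by $O(1/\sqrt d)$ on every outcome, while its evaluating loss separates them by order $\epsilon$. The witness is thus an almost indifferent decision maker whose choices are scored by someone with much more at stake. We make the ratio of these stakes a parameter, and show that it governs the sample complexity of post-processing.

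\subsection{Our Results and Techniques}

The \emph{stake} of a loss $\ell$ between actions $a$ and $a'$ is the root mean square of $\ell(a,y)-\ell(a',y)$. Let $\dec_\kappa$ be the decision calibration error under exact best responses, restricted to pairs $(\ell,\ell')$ in which each stake of $\ell$ is at most $\kappa$ times the corresponding stake of $\ell'$. This is not a margin condition: the initial predictor may put every context exactly on a decision boundary. A post-processor must reach $\dec_\kappa\le\epsilon$ while raising the square loss by at most $\gamma$. Throughout, we write
\[
\tau=\min\{\epsilon,\sqrt\gamma\}.
\]

\begin{theorem}[Informal Statement of Theorem~\ref{thm:lower}]
In dimension $d$, post-processing requires $\Omega(\min\{d,\kappa^2/\tau^2\}/\epsilon^2)$ samples, even with two actions and randomized predictions. Auditing $\dec_1$ requires $\Omega(d/\epsilon^2)$ samples.
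\end{theorem}

In particular, the $1/\epsilon^4$ lower bound persists when the square loss may grow by a small constant. The auditing bound also strengthens the $\Omega(\sqrt d)$ bound of \citet{tang}. In the proof, the label is biased by the product of two hidden signs, so the learner cannot distinguish it from noise. If the label really is noise, accuracy lets predictions move by only $\sqrt\gamma$, and calibration lets them move by only $\epsilon$ in the label direction. We show that such movement cannot conceal a pattern of order $\kappa^2/\tau^2$ hidden signs from a decision maker.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:upper}]
In any separable Hilbert space and for any fixed number of actions, $\tilde O(\kappa^2/(\tau^2\epsilon^2))$ samples suffice for post-processing. A deterministic predictor can be obtained from $\tilde O(\kappa^2/(\tau^2\epsilon^3))$ samples.
\end{theorem}

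The algorithm adds noise to its predictions. Isotropic noise of bounded norm has almost no effect on a given direction in high dimension. We instead make the noise covariance proportional to an estimated second-moment operator of the data, whose trace is at most one. This noise costs $\tau^2$ in square loss, and it blurs the boundary between two actions in proportion to the stake between them. A boundary can stay sharp only where crossing it matters little. A minimum spanning tree on the actions makes this precise, and a single forecasting procedure then controls all the blurred boundaries without any auditing step.

Our results are statistical. The algorithm is not computationally efficient, and we do not optimize its polynomial dependence on the number of actions. For deterministic predictors the two bounds match when the contexts can be split into known cells of small probability. In general, we leave the factor $1/\epsilon$ between them open.

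\section{Related Work}

\paragraph{Calibration and Decision Making}
The closest work is \citet{tang}, whose model we use. For exact best responses, the sample bounds of \citet{zhao} grow with the number of classes. Smooth responses are also used for multidimensional outcomes by \citet{rothshi} and \citet{lu}. The case $\ell=\ell'$ is the decision outcome indistinguishability of \citet{lossoi}. We know of no earlier dimension-free post-processing guarantee for it under exact best responses. \citet{hu} find the optimal rate for online recalibration of scalar predictions with calibration error $\epsilon$ and excess loss $\epsilon^2$. \citet{ghr} prove statistical and computational lower bounds for multiclass auditing, some of the latter from random XOR instances. Our hard distribution is a bipartite form of the censored block model \citep{abbe}.

\paragraph{Noise and Derandomization}
Perturbing smoothly calibrated forecasts to serve discontinuous tests goes back to \citet{kakade}. \citet{hartline} and \citet{smooth} develop this idea for decision makers with binary outcomes. Our contribution is a choice of noise, and an analysis, that make it dimension-free and sample-optimal. \citet{noarov} derandomize predictors for finitely covered families of tests, using the fact that frequent contexts have well-estimated means. We use the same idea, together with the adaptive truncation of \citet{ossiander}.

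\paragraph{Forecasting and Chaining}
Lemma~\ref{lem:forecast} is a form of defensive forecasting \citep{vovk}; see \citet{farina} for a recent version that generates outcome distributions. We combine it with truncation in the spirit of \citet{catoni}, Gaussian PAC-Bayes priors \citep{langford}, and PAC-Bayes chaining \citep{audibert}.

\section{Preliminaries}

\paragraph{Notations}
Let $\Hs$ be a real separable Hilbert space with closed unit ball $B$. We identify an outcome with its feature vector, so the data distribution $\Ds$ is over $(x,y)\in\Xs\times B$. In the notation of \citet{tang}, our $y$ is $\phi(y)$ and $R_1=R_2=1$. For $r\in\Hs$, put $\|r\|_\Ds=(\E\ip{r,y}^2)^{1/2}$.

\subsection{Losses, Predictors and Decision Rules}

The action set is $[K]$, with $K\ge2$. A loss has the form $\ell(a,y)=\ip{r_a,y}$ with $r_a\in B$. The vectors of a second loss $\ell'$ are denoted $r'_a$. A predictor is a map $p:\Xs\to\Hs$, and its values need not lie in $B$. A randomized predictor draws $p(x)$ independently of $y$ given $x$, and expectations include this draw. The square loss is $L(p)=\E\|y-p(x)\|^2$.

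The best response to a prediction $v$ is $a_{\ell'}(v)=\arg\min_a\ip{r'_a,v}$. Ties always go to the smallest index. The difference between the true and the estimated loss is
\[
\gap(p;\ell,\ell')=\E\ip{r_{a_{\ell'}(p(x))},\,y-p(x)}.
\]

\begin{definition}[Decision Calibration at Stake Ratio $\kappa$]
For $\kappa\ge1$, write $\ell\preceq_\kappa\ell'$ if $\|r_a-r_{a'}\|_\Ds\le\kappa\|r'_a-r'_{a'}\|_\Ds$ for all $a,a'$. Define
\[
\dec_\kappa(p)=\sup_{\ell\preceq_\kappa\ell'}|\gap(p;\ell,\ell')|.
\]
\end{definition}

Without the constraint $\ell\preceq_\kappa\ell'$, this is the error studied in Section~4 of \citet{tang}.

\begin{definition}[Post-Processing]
An $(\epsilon,\gamma,\kappa)$-post-processor receives a predictor $p_0:\Xs\to B$ and i.i.d.\ samples from $\Ds$. For every $\Xs$, $\Ds$ and $p_0$, with probability at least $2/3$, it returns a possibly randomized $p$ with $\dec_\kappa(p)\le\epsilon$ and $L(p)\le L(p_0)+\gamma$.
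\end{definition}

\subsection{Guarantees for Decision Makers}

Call $\ell'$ \emph{$\delta$-separated} if $\|r'_a-r'_{a'}\|_\Ds\ge\delta$ whenever $a\ne a'$.

\begin{proposition}\label{prop:use}
Suppose that $\dec_\kappa(p)\le\epsilon$.
\begin{enumerate}
\item For every loss $\ell$, we have $|\gap(p;\ell,\ell)|\le\epsilon$.
\item For every $(2/\kappa)$-separated $\ell'$ and every $\ell$, we have $|\gap(p;\ell,\ell')|\le\epsilon$.
\item If $\ell\preceq_\kappa\ell'$, then $\E\,\ell(a_\ell(p(x)),y)\le\E\,\ell(a_{\ell'}(p(x)),y)+2\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first two claims follow from $\ell\preceq_\kappa\ell$ and $\|r_a-r_{a'}\|_\Ds\le2$. The third is the type-regret argument of \citet{zhao}: both true losses are within $\epsilon$ of their estimates, and $a_\ell$ minimizes the estimate.
\end{proof}

\section{Lower Bound under Exact Best Responses}

\begin{theorem}\label{thm:lower}
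Let $\kappa\ge1$, $0<\epsilon\le10^{-2}$ and $0\le\gamma\le10^{-8}$. Let $m\ge1$ be an integer with $2m+2\le\dim\Hs$.
\begin{enumerate}
\item[(a)] If $100\tau\sqrt m\le\kappa$, then every $(\epsilon,\gamma,\kappa)$-post-processor needs $\Omega(m/\epsilon^2)$ samples.
\item[(b)] Suppose a test accepts when $p_0(x)=\E[y\mid x]$ and rejects when $\dec_1(p_0)>\epsilon$, each with probability at least $2/3$. Then it needs $\Omega(m/\epsilon^2)$ samples.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

It is enough to treat two actions, named $\pm1$, since further actions can be duplicates. Fix orthonormal vectors $g,h,e_1,\dots,e_m,f_1,\dots,f_m$, and let $V$ be the span of the $e_i$ and $f_j$. The context $x=(u,v)$ is uniform on $\{\pm e_i\}_i\times\{\pm f_j\}_j$. Set
\[
p_0(x)=\tfrac12(u+v+h),\qquad y=p_0(x)+\tfrac12Yg,\qquad Y\in\{\pm1\}.
\]
Under $\Ds_0$, the sign $Y$ is uniform and independent of $x$. For each $\theta\in V$ with coordinates $\pm1$, define $\Ds_\theta$ by
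\[
\E[Y\mid x]=b\ip{\theta,u}\ip{\theta,v},\qquad b=50\epsilon.
\]

Write $\Delta=p(x)-p_0(x)$. Call $p$ \emph{tame} if $\E\|\Delta\|^2\le\gamma$ and $\E|\ip{g,\Delta}|\le\tau$. All our distributions have the same context marginal, so tameness is a property of $p$ alone.

\begin{lemma}\label{lem:tame}
Under $\Ds_0$, if $L(p)\le L(p_0)+\gamma$ and $\dec_1(p)\le\epsilon$, then $p$ is tame.
\end{lemma}
\begin{proof}
Here $p_0$ is the conditional mean, so $\E\|\Delta\|^2=L(p)-L(p_0)\le\gamma$. For $\ell(a,y)=-a\ip{g,y}$ the best response is the sign of $\ip{g,\Delta}$, so $\gap(p;\ell,\ell)=\E|\ip{g,\Delta}|$. This quantity is therefore at most $\epsilon$, and it is also at most $\sqrt\gamma$.
\end{proof}

Our witness will avoid the few directions in which a tame predictor moves appreciably. Let $\Delta_V$ be the projection of $\Delta$ onto $V$. For tame $p$, let $\Pi_p$ project onto the eigenvectors of $\E[\Delta_V\otimes\Delta_V]$ with eigenvalue greater than $10^{-4}/m$. The trace of this operator is at most $10^{-8}$, so $\Pi_p$ has rank at most $10^{-4}m$. For other $p$, set $\Pi_p=0$.

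\begin{lemma}\label{lem:witness}
Assume $100\tau\sqrt m\le\kappa$. If $p$ is tame and $\|\Pi_p\theta\|^2\le0.0064m$, then $\dec_\kappa(p)>\epsilon$ under $\Ds_\theta$.
\end{lemma}
\begin{proof}
Let $w=\theta-\Pi_p\theta-h$ and $\lambda=\min\{m^{-1/2},100\epsilon\}$. Then $\|w\|^2\le3m$ and $\kappa\lambda\ge100\tau$. The vectors
\[
r=\tfrac12(g+\lambda w),\qquad r'=\tfrac12(g/\kappa+\lambda w)
\]
lie in $B$. Take $\ell(a,y)=-a\ip{r,y}$ and $\ell'(a,y)=-a\ip{r',y}$. Since $\E[Yp_0(x)]=0$,
\[
4\|r\|_{\Ds_\theta}^2=\tfrac14+\lambda^2\E\ip{w,p_0}^2\le\tfrac14+\kappa^2\lambda^2\E\ip{w,p_0}^2=4\kappa^2\|r'\|_{\Ds_\theta}^2.
\]
Thus $\ell\preceq_\kappa\ell'$. The action $a=a_{\ell'}(p(x))$ is the sign of
\[
\frac{2\ip{r',p}}\lambda=\frac{\ip{\theta,u}+\ip{\theta,v}-1}{2}+R,\qquad
R=\ip{w,\Delta}-\ip{\Pi_p\theta,p_0}+\frac{\ip{g,\Delta}}{\kappa\lambda}.
\]
We bound the three terms of $R$. The definition of $\Pi_p$ gives $\E|\ip{w,\Delta}|\le\sqrt{2\cdot10^{-4}}+\sqrt\gamma\le0.015$. Next, $\E\ip{\Pi_p\theta,p_0}^2=\|\Pi_p\theta\|^2/(4m)\le0.04^2$. The last term has mean absolute value at most $0.01$. Hence $\E|R|\le0.065$.

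Let $a^*$ be the sign of $(\ip{\theta,u}+\ip{\theta,v}-1)/2$, a number of absolute value at least $1/2$. By Markov's inequality, $\Pr[a\ne a^*]\le0.13$. The signs $\ip{\theta,u}$ and $\ip{\theta,v}$ are independent and uniform, so $\E[a^*\ip{\theta,u}\ip{\theta,v}]=1/2$. It follows that $\E[aY]\ge(0.5-0.26)b=12\epsilon$. Therefore
\[
-2\,\gap(p;\ell,\ell')=\E\left[a\left(\tfrac12Y-\ip{g,\Delta}-\lambda\ip{w,\Delta}\right)\right]\ge6\epsilon-\epsilon-1.5\epsilon>2\epsilon.\qedhere
\]
\end{proof}

Fix an algorithm that uses $n$ samples, and draw $\theta$ uniformly. Let $\mathbb P_1$ be the joint law of $\theta$, the sample and the output when the data come from $\Ds_\theta$. Let $\mathbb P_0$ be the joint law when they come from $\Ds_0$.

\begin{lemma}\label{lem:close}
If $nb^2\le10^{-4}m$, then the laws of the sample under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.01$. Moreover, $\mathbb P_1[\|\Pi_p\theta\|^2>0.0064m]\le0.1$.
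\end{lemma}
\begin{proof}
The likelihood ratio of one example is $1+bY\ip{\theta,u}\ip{\theta,v}$. Let $Z_1,Z_2$ be independent averages of $m$ uniform signs. Expanding the second moment over two independent copies of $\theta$, the $\chi^2$-divergence between the sample laws satisfies
\[
1+\chi^2=\E(1+b^2Z_1Z_2)^n\le\E e^{nb^2Z_1Z_2}\le\E e^{n^2b^4Z_1^2/(2m)}\le(1-n^2b^4/m^2)^{-1/2}.
\]
The last step is Lemma~\ref{lem:signs} with rank one. Total variation is at most $\sqrt{\chi^2}/2$, which proves the first claim.

Each example contributes at most $b^2$ to the relative entropy, so $\KL(\mathbb P_1\|\mathbb P_0)\le nb^2$. Under $\mathbb P_0$, the output is independent of $\theta$. Lemmas~\ref{lem:dv} and~\ref{lem:signs} then give
\[
\E_{\mathbb P_1}\|\Pi_p\theta\|^2\le4nb^2+4\log\E_{\mathbb P_0}e^{\|\Pi_p\theta\|^2/4}\le(4+2\log2)\,10^{-4}m.
\]
Markov's inequality gives the second claim.
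\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $nb^2\le10^{-4}m$. By Lemma~\ref{lem:tame}, a post-processor returns a tame predictor with $\mathbb P_0$-probability at least $2/3$. By Lemma~\ref{lem:close}, the hypotheses of Lemma~\ref{lem:witness} then hold with $\mathbb P_1$-probability at least $2/3-0.11>1/3$. So the post-processor fails too often on some $\Ds_\theta$, which proves (a).

For (b), apply Lemma~\ref{lem:witness} with $p=p_0$, $\kappa=1$ and $\gamma=\tau=0$. The test must reject every $\Ds_\theta$ and accept $\Ds_0$, contradicting Lemma~\ref{lem:close}.
\end{proof}

\section{From Best Responses to Cut Tests}\label{sec:cuts}

We now prepare the matching upper bound. Fix $\kappa\ge1$ and $0<\tau\le\epsilon\le10^{-2}$, and set
\[
\sigma=\epsilon/\kappa,\qquad\rho=\tau/\kappa,\qquad\eta=\rho\epsilon.
\]
From here on, $\lesssim$ and $\tilde O$ hide factors $(K\log(\kappa/\tau))^{O(1)}$.

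Round $p_0$ to a countable $\tau^2$-net of $B$, which changes $L(p_0)$ by at most $4\tau^2$. Use the rounded value as the context. We may therefore assume that $\Xs$ is countable, and we write $\mu_x$ for the probability of $x$.

\subsection{The Shape of the Noise}

Let $\Sigma$ be the second-moment operator of the vector that equals $y$ or $p_0(x)$ according to a fair coin. By Theorem~\ref{thm:cov}, its empirical version on $\tilde O(\sigma^{-2})$ samples satisfies $\Sigma\preceq2\hat\Sigma+\sigma^2I$ with probability at least $0.99$. We condition on this event.

Let $U$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\sigma^2$. Then $\dim U\le\sigma^{-2}$. Let $P$ be the projection onto $U$, and put $B_U=B\cap U$, $S=P\hat\Sigma P$ and $\|r\|_S^2=\ip{r,Sr}$. Since $\hat\Sigma\preceq S+\sigma^2I$,
\begin{equation}\label{eq:cov}
\|r\|_\Ds^2+\E\ip{r,p_0(x)}^2\le4\|r\|_S^2+6\sigma^2\|r\|^2\qquad\text{for all }r\in\Hs.
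\end{equation}

Our predictors keep the component $p_\perp(x)=(I-P)p_0(x)$ and have the form
\begin{equation}\label{eq:form}
p(x)=p_\perp(x)+q+\xi,\qquad q\in B_U,\quad\xi\in U.
\end{equation}
Here $q$ is a forecast of $z=Py$, and $\xi$ will be drawn from $N(0,\tau^2S)$. This Gaussian is nondegenerate on $U$ and has $\E\|\xi\|^2\le\tau^2$. We write $\bar z(x)=\E[z\mid x]$, and $\zeta=\bar z(x)-q$ for the bias of the forecast.

\subsection{Cut Tests}

Let $\Ns=-\Ns\subseteq B_U$ be an $\eta$-net of $B_U$ with $\log|\Ns|\lesssim\sigma^{-2}$. A \emph{cut} $\omega$ consists of vectors $e,u_1,\dots,u_K\in\Ns$ and a nonempty proper subset $C$ of $[K]$. For offsets $v\in\R^K$ and $w\in U$, define
\begin{align*}
\chi(v,w)&=\one\{\arg\min\nolimits_a(v_a+\ip{u_a,w})\in C\},\\
\partial_\lambda(v,w)&=\one\{|v_a-v_{a'}+\ip{u_a-u_{a'},w}|\le2\lambda\text{ for some }a\in C,\ a'\notin C\}.
\end{align*}
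We suppress their dependence on $\omega$, and always write $s=\|e\|_\Ds\le1$. A cut is \emph{good} if $s\ge11\epsilon$ and $\|u_a-u_{a'}\|_S\ge s/(2\kappa)$ for all $a\in C$ and $a'\notin C$.

\begin{lemma}\label{lem:blur}
If $\|v-v'\|_\infty\le\lambda$, then $|\chi(v,w)-\chi(v',w)|\le\partial_\lambda(v,w)$. For a good cut, any fixed $v$ and $q$, and $\xi\sim N(0,\tau^2S)$,
\[
\E_\xi\,\partial_\lambda(v,q+\xi)\le\frac{K^2\lambda}{\rho s}.
\]
\end{lemma}
\begin{proof}
If the minimizers for $v$ and $v'$ lie on opposite sides of the cut, then their scores under $v$ differ by at most $2\lambda$. For the second claim, at most $K^2/4$ pairs cross the cut. For each of them, $\ip{u_a-u_{a'},\xi}$ is Gaussian with standard deviation at least $\rho s/2$. It falls in a given interval of length $4\lambda$ with probability at most $4\lambda/(\rho s)$.
\end{proof}

For $r'\in B^K$, let $v_{r'}(x)=(\ip{r'_a,p_\perp(x)})_{a\in[K]}$. A function $\tilde v(x,q,\xi)$ is \emph{admissible} if, for some $r'\in B^K$, it satisfies $\|\tilde v-v_{r'}(x)\|_\infty\le2\eta$ everywhere. For $p$ as in \eqref{eq:form}, define
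\[
\cut(p)=\sup_{\omega\text{ good},\ \tilde v\text{ admissible}}\E[\ip{e,\zeta}\,\chi(\tilde v,q+\xi)],
\]
with value $0$ if no cut is good. Since $\Ns=-\Ns$, this also bounds the absolute values of these expectations.

\begin{lemma}\label{lem:reduce}
Every predictor of the form \eqref{eq:form}, randomized or not, with $\E\|\xi\|^2\lesssim\tau^2$ satisfies
\[
\dec_\kappa(p)\lesssim\epsilon+\max_{e\in\Ns}\E\ip{e,\zeta}+\max_{e\in\Ns:\,\|e\|_\Ds<11\epsilon}\E|\ip{e,\zeta}|+\cut(p).
\]
\end{lemma}
\begin{proof}
Fix $\ell\preceq_\kappa\ell'$ and let $a^*=a_{\ell'}(p(x))$. We have $y-p=(z-q)-\xi+(I-P)(y-p_0)$. Applying \eqref{eq:cov} to $(I-P)r_a$ gives $\E|\ip{r_a,(I-P)(y-p_0)}|\le4\sigma$ for each $a$. So the gap is within $4K\sigma+\E\|\xi\|\lesssim\epsilon$ of $\E\ip{r_{a^*},\zeta}$.

Take a minimum spanning tree on $[K]$ for the distances $\|r'_a-r'_{a'}\|_\Ds$, rooted at $1$. For $a\ne1$, let $a^-$ be the parent of $a$, and let $C_a$ be the subtree rooted at $a$. Then
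\[
r_{a^*}=r_1+\sum_{a\ne1}(r_a-r_{a^-})\one\{a^*\in C_a\}.
\]
The root contributes at most $\max_{e\in\Ns}\E\ip{e,\zeta}+2\eta$ in absolute value.

Fix $a\ne1$, and choose $e\in\Ns$ within $\eta$ of $P(r_a-r_{a^-})/2$. Up to an error $4\eta$, this edge contributes $2\E[\ip{e,\zeta}\one\{a^*\in C_a\}]$. If $s<11\epsilon$, we bound this by $2\E|\ip{e,\zeta}|$.

Suppose that $s\ge11\epsilon$. For each action $c$, choose $u_c\in\Ns$ within $\eta$ of $Pr'_c$. By \eqref{eq:cov} and $\eta\le\sigma/100$, we have $\|r_a-r_{a^-}\|_\Ds\ge2s-6\epsilon$. An edge of a minimum spanning tree is a shortest edge across the cut that it defines. Hence, for $c\in C_a$ and $c'\notin C_a$,
\[
\frac{2s-6\epsilon}{\kappa}\le\|r'_a-r'_{a^-}\|_\Ds\le\|r'_c-r'_{c'}\|_\Ds\le2\|u_c-u_{c'}\|_S+5\sigma,
\]
where the last step uses \eqref{eq:cov} again. Thus $\|u_c-u_{c'}\|_S\ge(s-5.5\epsilon)/\kappa\ge s/(2\kappa)$, and the cut $(e,u_1,\dots,u_K,C_a)$ is good.

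Finally, set $\tilde v_c=\ip{r'_c,p_\perp(x)}+\ip{Pr'_c-u_c,q+\xi}\one\{\|\xi\|\le1\}$. This function is admissible, and $\one\{a^*\in C_a\}=\chi(\tilde v,q+\xi)$ whenever $\|\xi\|\le1$. The remaining event has probability $\lesssim\tau^2$. So the edge contributes at most $2\cut(p)+\tilde O(\epsilon)$.
\end{proof}

\section{Algorithms under Exact Best Responses}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$, $0<\epsilon\le10^{-2}$ and $\gamma>0$. In every separable Hilbert space the following hold.
\begin{enumerate}
\item[(a)] There is an $(\epsilon,\gamma,\kappa)$-post-processor that uses $n_1=\tilde O(\kappa^2/(\tau^2\epsilon^2))$ samples.
\item[(b)] There is one that uses $n_2=\tilde O(\kappa^2/(\tau^2\epsilon^3))$ samples and returns a deterministic predictor.
\item[(c)] Given a countable partition of $\Xs$ into cells of probability at most $1/n_2$, a deterministic predictor can be obtained from $n_1$ samples.
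\end{enumerate}
\end{theorem}

For fixed $K$, $\gamma\le10^{-8}$ and $\dim\Hs\ge\kappa^2/\tau^2$, part (a) matches Theorem~\ref{thm:lower} with $m=\lfloor(\kappa/(100\tau))^2\rfloor$. So does part (c), because the hard contexts can be padded with an independent uniform label. For two actions, both selecting losses in the lower bound are $1/(2\kappa)$-separated. With Proposition~\ref{prop:use}, this also gives the tight rate $\tilde\Theta(1/(\delta\tau\epsilon)^2)$ for calibrating all losses against all $\delta$-separated two-action decision makers, for $\delta\le1/2$.

We will prove that $\dec_\kappa(p)\lesssim\epsilon$ and $L(p)-L(p_0)\lesssim\tau^2$. The theorem then follows on dividing $\epsilon$ and $\tau$ by a suitable factor $(K\log(\kappa/\tau))^{O(1)}$.

\subsection{Forecasting against Unbounded Tests}

We forecast a distribution for $z$, although only its mean enters the predictor. This lets us truncate the tests, so that only their second moments matter.

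\begin{lemma}\label{lem:forecast}
Let $f_\theta(x,q,z)$ be real-valued, measurable in $\theta$, and continuous in $(q,z)\in B_U^2$. Let $\pi$ be a prior on $\theta$. From $n$ samples one can construct distributions $Q_t(x)$ on $B_U$ with means $q_t(x)$, for $t\in[n]$ and $x\in\Xs$, with the following property. With probability at least $0.99$, every distribution $\nu$ for which the right side is finite satisfies
\[
\E_{\theta\sim\nu}\E[f_\theta(x,q,z)-f_\theta(x,q,z')]\le5\,\E_{\theta\sim\nu}\E[f_\theta(x,q,z)^2+f_\theta(x,q,z')^2]+\frac{2\KL(\nu\|\pi)+5}{n}.
\]
In the inner expectations, $(x,z)$ is a fresh example, $t$ is uniform, $q=q_t(x)$ and $z'\sim Q_t(x)$.
\end{lemma}
\begin{proof}
Let $\psi_\theta$ be $f_\theta$ clipped to $[-1/4,1/4]$, and set $M_0(\theta)=1$. In round $t$, define
\[
\Psi_t(x,q,z)=\E_\pi[M_{t-1}(\theta)\psi_\theta(x,q,z)].
\]
This function is continuous in $(q,z)$ by dominated convergence. For each $x$, Kakutani's theorem gives a fixed point $q_t(x)$ of $q\mapsto\operatorname{conv}\arg\max_{z\in B_U}\Psi_t(x,q,z)$. Let $Q_t(x)$ be a distribution on these maximizers with mean $q_t(x)$. On seeing $(x_t,z_t)$, set
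\[
X_t(\theta)=\psi_\theta(x_t,q_t(x_t),z_t)-\E_{z'\sim Q_t(x_t)}\psi_\theta(x_t,q_t(x_t),z'),\qquad M_t=M_{t-1}(1+X_t).
\]
Then $|X_t|\le1/2$. Since $Q_t(x_t)$ is supported on maximizers, $\E_\pi[M_{t-1}X_t]\le0$. Hence $\E_\pi M_n\le1$ always.

Let $G(\theta)=\sum_t\E_{t-1}[X_t-2X_t^2]$, where $\E_{t-1}$ conditions on the first $t-1$ examples. The inequality $(1+X_t)^{-1}\le1-X_t+2X_t^2$ shows, by iterated conditioning, that $e^G/M_n$ has expectation at most one for each $\theta$. So $\E_\pi[e^G/M_n]\le100$ with probability at least $0.99$. On this event, Cauchy--Schwarz gives $\E_\pi e^{G/2}\le10$. Lemma~\ref{lem:dv} then gives $\E_\nu G\le2\KL(\nu\|\pi)+5$ for all $\nu$.

Suppressing $\theta$, $x$ and $q$, we have $G/n\ge\E[\psi(z)-\psi(z')]-4\E[f(z)^2+f(z')^2]$. The bound $|f-\psi|\le f^2$ completes the proof.
\end{proof}

For a linear test $f=\ip{g(x,q),z}$, the inner expectation on the left equals $\E\ip{g(x,q),\zeta}$.

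\subsection{The Randomized Post-Processor}

Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\rho_k=2^{-k}\rho$ for $0\le k\le J$. Then $\eta/2\le\rho_J\le\eta$. Fix an orthonormal basis of $\Hs$, and put $G_a(w)=\sum_ig_{a,i}w_i$ with independent standard Gaussians $g_{a,i}$. For $r'\in B^K$, let $\Gamma_k^{r'}$ be the law of the random function
\[
x\longmapsto v_{r'}(x)+\rho_k\big(G_a(p_\perp(x))\big)_{a\in[K]}.
\]
It is well defined because $\Xs$ is countable, and each coordinate has variance at most $\rho_k^2$. It arises from $\Gamma_k^0$ by shifting each sequence $g_a$ by $r'_a/\rho_k$. Therefore
\begin{equation}\label{eq:kl}
\KL(\Gamma_k^{r'}\|\Gamma_k^0)\le K/(2\rho_k^2).
\end{equation}

Let $\bar\chi(v,q)=\E_\xi\chi(v,q+\xi)$, which is continuous in $q$. We use the following \emph{blocks} of tests.
\begin{enumerate}
\item[(T1)] For each $e\in\Ns$, the test $-\ip{e,z}^2/15$.
\item[(T2)] The test $\ip{Pp_0(x)-q,z}/40$.
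\item[(T3)] For each $e\in\Ns$, the test $\epsilon\ip{e,z}$.
\item[(T4)] For each cut and each $0\le k\le J$, the family
\[
4^k\epsilon\,\ip{e,z}\big(\bar\chi(v^k(x),q)-\bar\chi(v^{k-1}(x),q)\big),
\]
with prior $(v^k,v^{k-1})\sim\Gamma^0_k\otimes\Gamma^0_{k-1}$. For $k=0$, omit $v^{-1}$ and the term containing it.
\end{enumerate}
The prior $\pi$ first chooses a block uniformly. All cuts are included, so the algorithm need not know which are good. Put $\Lambda=2\log(\text{number of blocks})+5\lesssim\sigma^{-2}\le\rho^{-2}$.

\begin{algorithm}[ht]
\caption{\texttt{ShapedNoise}}\label{alg}
\begin{algorithmic}[1]
\STATE Round $p_0$, and compute $U$ and $S$ from $\tilde O(\sigma^{-2})$ samples as in Section~\ref{sec:cuts}.
\STATE Apply Lemma~\ref{lem:forecast} to (T1)--(T4) with $n=\lceil\rho^{-2}\epsilon^{-2}\rceil$ fresh samples.
\STATE On input $x$, draw $t\in[n]$ uniformly and $\xi\sim N(0,\tau^2S)$. Predict $p_\perp(x)+q_t(x)+\xi$.
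\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Assume the event of Lemma~\ref{lem:forecast}, and note that $\Lambda/n\lesssim\tau^2$.

\emph{Second moments.} Fix $e\in\Ns$ and let $A=\E\ip{e,z'}^2$. Test (T1) gives $(A-s^2)/15\le(A+s^2)/45+\Lambda/n$, so $A\le2s^2+23\Lambda/n$. By Jensen's inequality,
\begin{equation}\label{eq:second}
\E\big[\ip{e,z}^2+\ip{e,z'}^2+\ip{e,\zeta}^2\big]\lesssim s^2+\epsilon^2.
\end{equation}

\emph{Accuracy.} Let $D=\E\|Pp_0(x)-q\|^2$. Test (T2) gives $2\E\ip{Pp_0-q,\zeta}\le D/2+80\Lambda/n$. Hence
\begin{equation}\label{eq:acc}
L(p)-L(p_0)=2\E\ip{Pp_0-q,\zeta}-D+\E\|\xi\|^2\le-D/2+\tilde O(\tau^2).
\end{equation}

\emph{Calibration.} Test (T3) gives $\E\ip{e,\zeta}\le10\epsilon+\Lambda/(n\epsilon)\lesssim\epsilon$. If $s<11\epsilon$, then \eqref{eq:second} gives $\E|\ip{e,\zeta}|\lesssim\epsilon$. By Lemma~\ref{lem:reduce}, it remains to show that $\cut(p)\lesssim\epsilon$.

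Fix a good cut and an admissible $\tilde v$ with associated $r'$. Under $\nu$, draw $v^k\sim\Gamma_k^{r'}$ independently for $0\le k\le J$. Let $d_k(x,q)$ be the difference of the two $\bar\chi$ terms in (T4). For $k\ge1$, Lemma~\ref{lem:blur} gives, for every $x$ and $q$,
\[
\E_\nu d_k(x,q)^2\le\frac{K^4}{\rho^2s^2}\E_\nu\|v^k(x)-v^{k-1}(x)\|_\infty^2\lesssim\frac{4^{-k}}{s^2}.
\]
The final bound also holds for $k=0$, since $|d_0|\le1$. The factor $s^{-2}$ cancels against \eqref{eq:second}, so the second-moment term in Lemma~\ref{lem:forecast} is $\lesssim4^k\epsilon^2$. By \eqref{eq:kl}, the entropy term is $\lesssim4^k/(\rho^2n)\le4^k\epsilon^2$. Dividing by $4^k\epsilon$ gives $\E_\nu\E[\ip{e,\zeta}d_k]\lesssim\epsilon$. Summing over $k$,
\[
\E_\nu\E[\ip{e,\zeta}\chi(v^J(x),q+\xi)]\lesssim\epsilon.
\]

We have $\|\tilde v-v^J(x)\|_\infty\le\lambda(x):=2\eta+\|v^J(x)-v_{r'}(x)\|_\infty$. The number $\lambda(x)$ does not depend on $\xi$, and $\E_\nu\lambda(x)\lesssim\eta$. By Lemma~\ref{lem:blur} and \eqref{eq:second}, replacing $v^J$ by $\tilde v$ changes the last display by
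\[
\lesssim\E|\ip{e,\zeta}|\cdot\frac{\eta}{\rho s}\lesssim\epsilon.\qedhere
\]
\end{proof}

\subsection{Extension to Deterministic Predictors}

We will draw $(t,\xi)$ once for each context and keep it fixed. For this to work, the forecasts must have small bias on contexts of large probability.

Take $n=\lceil\rho^{-2}\epsilon^{-3}\rceil$, so that now $\Lambda/n\lesssim\tau^2\epsilon$. Before line 2 of Algorithm~\ref{alg}, draw $n$ auxiliary examples. Let $n_x$ be the number with context $x$, and let $\hat z(x)$ be their average value of $z$, or $0$ if $n_x=0$. Call $x$ \emph{heavy} if $n_x>\epsilon^{-2}$, and \emph{light} otherwise. Add the following blocks.
\begin{enumerate}
\item[(T5)] The test $\one\{x\text{ heavy}\}\ip{\hat z(x)-q,z}/20$.
\item[(T6)] For each $e\in\Ns$, the test $\one\{x\text{ light}\}\,\epsilon^2n_x\ip{e,\hat z(x)-q}\ip{e,z}/20$.
\end{enumerate}
The preceding analysis still applies to the resulting randomized predictor $p$.

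For each light $x$, independently draw a uniform $t_x\in[n]$ and $\xi_x\sim N(0,\tau^2S)$, and set $q_x=q_{t_x}(x)$. For each heavy $x$, set $q_x=\frac1n\sum_tq_t(x)$ and $\xi_x=0$. The deterministic output is
\[
\hat p(x)=p_\perp(x)+q_x+\xi_x.
\]
For $e\in\Ns$ and light $x$, put $w_x=\mu_x\ip{e,\bar z(x)-q_x}$. Sums involving $w_x$ range over light contexts. Expectations of these variables are over $(t_x,\xi_x)$, with the training data fixed.

\begin{lemma}\label{lem:weights}
Outside an additional event of probability $0.03$, we have $\E[\one\{x\text{ heavy}\}\|\zeta\|^2]\lesssim\epsilon^2$ for both $p$ and $\hat p$. Moreover, for every $e\in\Ns$,
\begin{equation}\label{eq:weights}
\sup_{x\text{ light}}\mu_x\lesssim\rho^2\epsilon,\qquad\sum_x\E|w_x|\lesssim s+\epsilon,\qquad\sum_x\E w_x^2\lesssim\rho^2\epsilon^3(s+\epsilon).
\end{equation}
\end{lemma}
\begin{proof}
At most $n$ contexts have $n\mu_x\ge8\log(100n)$. By a Chernoff bound, all of them have $n_x\ge n\mu_x/2$ with probability at least $0.99$. Then $\mu_x\lesssim(1+n_x)/n$ for every $x$, which gives the first bound in \eqref{eq:weights}. The second follows from \eqref{eq:second}.

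Condition on the counts. For $n_x>0$, the errors $h_x=\hat z(x)-\bar z(x)$ are independent, with $\E\|h_x\|^2\le1/n_x$ and $\E\|h_x\|^4\le48/n_x^2$. By Markov's inequality, $\sum_{x\text{ heavy}}\mu_x\|h_x\|^2\le100\epsilon^2$ with probability at least $0.99$.

Next consider the operator $T=\sum_{x\text{ light}}\mu_xn_x\,h_x\otimes h_x$. It satisfies $\E\ip{e,Te}\le s^2$, and in Hilbert--Schmidt norm
\[
\E\|T-\E T\|_{\mathrm{HS}}^2\le48\sum_{x\text{ light}}\mu_x^2\lesssim\epsilon^2.
\]
So, with probability at least $0.99$, we have $\ip{e,Te}\lesssim s^2+\epsilon$ for all $e\in\Ns$.

Now use the identity $2\ip{\hat z-q,\zeta}-\|\hat z-q\|^2=\|\zeta\|^2-\|\hat z-\bar z\|^2$, and its scalar version along $e$. Since $\epsilon^2n_x\le1$ on light contexts, tests (T5) and (T6) give
\begin{align*}
\E[\one\{x\text{ heavy}\}\|\zeta\|^2]&\le100\epsilon^2+40\Lambda/n\lesssim\epsilon^2,\\
\E[\one\{x\text{ light}\}\,n_x\ip{e,\zeta}^2]&\le\ip{e,Te}+40\Lambda/(n\epsilon^2)\lesssim s^2+\epsilon.
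\end{align*}
The first line passes from $p$ to $\hat p$ by Jensen's inequality. The second line, \eqref{eq:second} and $\mu_x\lesssim(1+n_x)/n$ give the last bound in \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b) and (c)]
\emph{Accuracy.} We have $L(\hat p)-L(p_0)=\sum_x\mu_xF_x$, where
\[
F_x=\|\bar z(x)-q_x-\xi_x\|^2-\|\bar z(x)-Pp_0(x)\|^2.
\]
By \eqref{eq:acc} and Jensen's inequality on heavy contexts, the sum has mean at most $-D/2+\tilde O(\tau^2)$. Only the light terms are random. They satisfy $\E F_x^2\lesssim\E\|q_x-Pp_0(x)\|^2+\tau^2$ and $\mu_x\lesssim\tau^2$, so the variance is $\lesssim\tau^2(D+\tau^2)$. With probability at least $0.99$, Chebyshev's inequality gives
\[
L(\hat p)-L(p_0)\le-D/2+\tilde O(\tau\sqrt D+\tau^2)\lesssim\tau^2.
\]
Also $\sum_x\mu_x\|\xi_x\|^2\le100\tau^2$ with probability at least $0.99$, so Lemma~\ref{lem:reduce} applies to $\hat p$. Heavy contexts contribute $\tilde O(\epsilon)$ to each term in that lemma, for both $p$ and $\hat p$. It remains to compare the light contributions.

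\emph{A truncated chain.} By \eqref{eq:weights}, we can choose $\alpha$ with $\rho^2\epsilon\le\alpha\lesssim\rho^2\epsilon$ such that $|w_x|\le\alpha$ always. Put
\[
\alpha_k=4^{-k}\alpha,\qquad\lambda_k=\rho_k\big(4+\sqrt{2\log(2K/\epsilon)}\big).
\]
Fix a cut, and let $k_x$ be the largest $k\le J$ with $|w_x|\le\alpha_k$. Write $\chi_x^k=\chi(v^k(x),q_x+\xi_x)$, with $\chi_x^{-1}=0$, and $\partial_x^k=\partial_{\lambda_k}(v^k(x),q_x+\xi_x)$. Define
\[
Z_x^k=w_x\one\{k\le k_x\}(\chi_x^k-\chi_x^{k-1})+|w_x|\one\{k=k_x\}\partial_x^k,\qquad\text{so that }|Z_x^k|\le2\alpha_k.
\]
Apply Lemma~\ref{lem:bern} once, to a uniform mixture of the following blocks. For each cut and each $k$, take $W_x=Z_x^k/(2\alpha_k)$ with the prior of (T4). For each $e\in\Ns$, take $W_x=w_x/\alpha$, and also $W_x=|w_x|/\alpha$.

The last two kinds of block show that $\sum_xw_x$ and $\sum_x|w_x|$ exceed their means by $\lesssim\rho^2\epsilon^3/\alpha+\alpha\rho^{-2}\lesssim\epsilon$. This handles both maxima in Lemma~\ref{lem:reduce}.

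\emph{Cut tests.} Fix a good cut and an admissible $\tilde v$, and choose $\nu$ as in the proof of (a). The variables $w_x$ and $k_x$ do not depend on $\xi_x$. So Lemma~\ref{lem:blur} and \eqref{eq:weights} give
\[
\E_\nu\sum_x\E(Z_x^k)^2\lesssim\frac{2^{-k}}s\sum_x\E w_x^2\lesssim2^{-k}\rho^2\epsilon^3.
\]
By Lemma~\ref{lem:bern}, \eqref{eq:kl} and $2^k\le2/\epsilon$,
\begin{equation}\label{eq:dev}
\E_\nu\sum_x(Z_x^k-\E Z_x^k)\lesssim\frac{2^{-k}\rho^2\epsilon^3}{\alpha_k}+\frac{\alpha_k}{\rho_k^2}\lesssim2^k\epsilon^2+\epsilon\lesssim\epsilon.
\end{equation}

Let $\tilde\chi_x=\chi(\tilde v(x,q_x,\xi_x),q_x+\xi_x)$. Since $2\eta\le4\rho_k$, the Gaussian tail bound gives $\Pr_\nu[\|v^k(x)-\tilde v\|_\infty>\lambda_k]\le\epsilon$. Hence $\E_\nu|\tilde\chi_x-\chi_x^k|\le\E_\nu\partial_x^k+\epsilon$. Also $\sum_kZ_x^k=w_x\chi_x^{k_x}+|w_x|\partial_x^{k_x}$. For every value of $(t_x,\xi_x)$, it follows that
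\begin{equation}\label{eq:sandwich}
w_x\tilde\chi_x-\epsilon|w_x|\le\E_\nu\sum_kZ_x^k\le w_x\tilde\chi_x+\epsilon|w_x|+2|w_x|\,\E_\nu\partial_x^{k_x}.
\end{equation}
If $k_x=k<J$, then $|w_x|\le w_x^2/\alpha_{k+1}$. Lemma~\ref{lem:blur} and \eqref{eq:weights} therefore give
\[
\sum_x\E\big[|w_x|\,\E_\nu\partial_x^{k_x}\big]\lesssim\sum_{k<J}\frac{2^{-k}}{s\,\alpha_{k+1}}\sum_x\E w_x^2+\frac{2^{-J}}s\sum_x\E|w_x|\lesssim\epsilon.
\]
Apply the left side of \eqref{eq:sandwich} to the realized draws, then \eqref{eq:dev}, and then the right side of \eqref{eq:sandwich} in expectation. Since $\sum_x|w_x|\le2$, this yields
\[
\sum_xw_x\tilde\chi_x\le\sum_x\E[w_x\tilde\chi_x]+\tilde O(\epsilon)\le\cut(p)+\tilde O(\epsilon).
\]
The event of Lemma~\ref{lem:bern} covers all $\nu$ at once, so this holds for all good cuts and all admissible $\tilde v$ simultaneously. Thus $\cut(\hat p)\lesssim\epsilon$. The failure probabilities sum to less than $0.1$, which proves (b).

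For (c), retain the cell as part of the rounded context, run Algorithm~\ref{alg} unchanged, and declare every context light. Then $\mu_x\le\rho^2\epsilon^3$ for all $x$, so \eqref{eq:weights} follows directly from \eqref{eq:second}. The rest of the proof is the same.
\end{proof}

\appendix
\section{Useful Lemmas}

\begin{theorem}[{\citealp[Lemma~3.6]{rudi}}]\label{thm:cov}
Let $\Sigma$ be the second-moment operator of a distribution on $B$, and let $\hat\Sigma$ be its empirical version on $n>3$ samples. If $\frac9n\log\frac n\delta\le t\le\|\Sigma\|$, then $\Sigma+tI\preceq2(\hat\Sigma+tI)$ with probability at least $1-\delta$.
\end{theorem}

The conclusion holds trivially when $t>\|\Sigma\|$. The remaining facts are standard.

\begin{lemma}[Donsker--Varadhan]\label{lem:dv}
For probability measures $\nu,\pi$ and bounded measurable $F$, we have $\E_\nu F\le\KL(\nu\|\pi)+\log\E_\pi e^F$.
\end{lemma}

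\begin{lemma}\label{lem:signs}
Let $\theta$ be a vector of independent uniform signs, and let $\Pi$ be an orthogonal projection of rank $k$. For $0\le t<1$, we have $\E e^{t\|\Pi\theta\|^2/2}\le(1-t)^{-k/2}$.
\end{lemma}
\begin{proof}
Let $G$ be an independent standard Gaussian vector. The left side equals $\E e^{\sqrt t\ip{\Pi G,\theta}}$, which is at most $\E e^{t\|\Pi G\|^2/2}=(1-t)^{-k/2}$.
\end{proof}

\begin{lemma}[PAC-Bayes Bernstein Inequality]\label{lem:bern}
Consider countably many independent random variables indexed by $x$. Let $W_x(\theta)$ be a measurable function of $\theta$ and the $x$-th variable, with $|W_x|\le1$ and $\sum_x|W_x|$ uniformly bounded. For any prior $\pi$, with probability at least $0.99$, every $\nu$ satisfies
\[
\E_\nu\sum_x(W_x-\E W_x)\le\E_\nu\sum_x\E W_x^2+\KL(\nu\|\pi)+5.
\]
\end{lemma}
\begin{proof}
Let $F=\sum_x(W_x-\E W_x-\E W_x^2)$. Since $e^w\le1+w+w^2$ for $|w|\le1$, independence gives $\E e^F\le1$ for each $\theta$. So $\E_\pi e^F\le100$ with probability at least $0.99$. Now apply Lemma~\ref{lem:dv}.
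\end{proof}

\end{document}
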